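# On the Light Tails of Deep Generative Models: A Proof Without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tam and Dunson showed that a finite neural network with Gaussian latent variables can only generate sub-Gaussian samples. Their proof quotes the Gaussian concentration inequality, whose usual short proofs differentiate the function along an interpolation. We give a self-contained proof with no derivatives, smoothing or interpolation. Conditioning on the sum of two independent latent vectors reduces the problem to odd functions. For these, the parallelogram law reduces it to a comparison of lengths on the real line. The resulting bound has an explicit constant and depends on neither the latent nor the output dimension. The argument also covers strongly log-concave latent variables and diffusion models.

**Keywords:** concentration of measure, deep generative models, diffusion models, isodiametric inequality, symmetrization

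## 1. Introduction

A deep generative model produces a sample by evaluating a trained network $\hat f$ at a random latent vector $z$, which is usually Gaussian. In applications that depend on rare events, it matters which tails such a sample can have. The main theorem of Tam & Dunson (2025, Theorem 1) says that every one-dimensional projection of $\hat f(z)$ is sub-Gaussian, at a scale that does not involve the latent dimension. All of the difficulty lies in the concentration of Lipschitz functions of a Gaussian vector, which they cite.

We prove their theorem, including this ingredient, in three short steps. First, if $x$ and $y$ are independent standard Gaussian vectors, then $F(x)-F(y)$ is an odd function of $x-y$ once $x+y$ is fixed. Second, if $g$ is odd and $K$-Lipschitz, then each superlevel set of $g(v)-\|v\|^2/2$ has no larger diameter than the corresponding superlevel set of $K^2/2-\|v\|^2/2$, which is a ball. Third, it therefore has no larger volume, as we check by slicing.

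The complete proof occupies Sections A, B.1 and B.2. It uses only basic properties of Lebesgue measure and Gaussian vectors, together with the inequalities of Jensen and Markov.

### 1.1. Related work

Limitations of Lipschitz generators are also studied by Jaini et al. (2020) and Salmona et al. (2022). Tam et al. (2026) treat maps that need not be globally Lipschitz.

Gaussian concentration is classical, and we claim no new inequality. It follows from isoperimetry (Borell, 1975; Sudakov & Tsirel'son, 1978), from stochastic calculus (Cirel'son et al., 1976), and from semigroup or logarithmic Sobolev arguments (Ledoux, 2001). The simplest proofs we know are the following three, with which we compare ours in Section 5:

- the rotation argument of Maurey and Pisier (Pisier, 1986; Bobkov & Volzone, 2023);
- the covariance argument (Bobkov et al., 2001; Bandeira et al., 2026, Theorem 13.9);
- the deduction from the Prékopa–Leindler inequality (Maurey, 1991; Bobkov & Ledoux, 2000).

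The closest of these is Maurey (1991). Our exponential moment bound is his, as is the idea of combining the parallelogram law with a volume inequality; see also Arias-de-Reyna et al. (1998). Our Lemma 1 is a functional form of the classical bound $\operatorname{vol}(A-A)\ge 2^d\operatorname{vol}(A)$. Its proof is a stripped-down version of the slicing method of Brunn–Minkowski theory (Henstock & Macbeath, 1953; Gardner, 2002). Creating symmetry with sum and difference variables is also an old device, used for log-concave functions by Brascamp & Lieb (1975).

Our contribution is the observation that, after reduction to odd functions, this bound for a single set suffices. We are not aware of an earlier proof along these lines.

## 2. Preliminaries

### 2.1. Deep neural networks

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $S^{p-1}$ for the unit sphere of $\mathbb R^p$. For $\mathcal L>0$, a map $f$ is $\mathcal L$-Lipschitz if $\|f(x)-f(y)\|\le\mathcal L\|x-y\|$ for all $x,y$.

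A finite neural network is a finite composition of affine maps and Lipschitz activations. Each factor is Lipschitz, so the network is too. We use no other property of networks, and state our results for arbitrary Lipschitz maps.

### 2.2. Latent variables

The generated sample is $\hat f(z)$, where $\hat f:\mathbb R^d\to\mathbb R^p$ is fixed and $z$ is random. For $\gamma>0$, we call $z$ $\gamma$-strongly log-concave if it has a Borel density $e^{-V}$, where $V$ takes values in $(-\infty,\infty]$ and $V(x)-\gamma\|x\|^2/2$ is convex.

## 3. Odd Functions and Concentration of Deep Generative Models

Our main result concerns Gaussian latent variables.

**Theorem 1** (Gaussian latent variables). *Let $z\sim N_d(\mu,\Sigma)$ with $\Sigma\ne0$, and let $\hat f:\mathbb R^d\to\mathbb R^p$ be $\mathcal L$-Lipschitz. For all $u\in S^{p-1}$ and $t\ge0$,*

$$\Pr\big(|u^T[\hat f(z)-E\{\hat f(z)\}]|\ge t\big)\le2\exp\left(-\frac{t^2}{4\mathcal L^2\|\Sigma\|}\right).$$

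Tam & Dunson (2025, Theorem 1) have $C^2p\mathcal L^2\|\Sigma\|$ in the denominator, with $C$ an unspecified absolute constant. Theorem 1 gives their statement with $C=2$ and removes the factor $p$. Singular covariances are allowed, and in the excluded case $\Sigma=0$ the sample is constant.

The theorem is deduced from a statement about odd functions.

**Proposition 1** (Odd functions). *Let $v\sim N_d(0,I)$, and let $g:\mathbb R^d\to\mathbb R$ be $K$-Lipschitz with $g(-x)=-g(x)$ for all $x$. Then $E\{e^{g(v)}\}\le e^{K^2/2}$.*

Oddness helps because it turns the Lipschitz condition into the bound $g(x)+g(y)\le K\|x+y\|$. Thus $g$ can be large at two points only if their sum is long. For points of given norms, a long sum means a short difference.

The difference of two independent copies of any random vector is symmetric given their sum. This lets the argument go beyond the Gaussian case.

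**Theorem 2** (Strongly log-concave latent variables). *Let $z$ be $\gamma$-strongly log-concave, and let $\hat f:\mathbb R^d\to\mathbb R^p$ be $\mathcal L$-Lipschitz. For all $u\in S^{p-1}$ and $t\ge0$,*

$$\Pr\big(|u^T[\hat f(z)-E\{\hat f(z)\}]|\ge t\big)\le2\exp\left(-\frac{\gamma t^2}{4\mathcal L^2}\right).$$

This recovers the bound in Wainwright (2019, Theorem 3.16).

**Remark 1.** Theorem 3 of Tam & Dunson (2025) has the exponent $-\gamma t^2/(C^2p\mathcal L^2\|\Sigma\|)$, where $\Sigma$ is the covariance of $z$. This follows from Theorem 2 when $p\|\Sigma\|\ge1$, but it cannot hold in general with an absolute constant $C$. Take $z\sim N(0,\sigma^2)$, $\gamma=\sigma^{-2}$, $\hat f(x)=\max(0,x)$ and $t=\sigma$. The probability is then a positive number independent of $\sigma$, whereas $2\exp\{-1/(C^2\sigma^2)\}\to0$ as $\sigma\to0$. The factor $\|\Sigma\|$ should be omitted.

## 4. Diffusion Models

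The sampler of Ho et al. (2020) draws independent $N_p(0,I)$ vectors $X_T,\epsilon_1,\dots,\epsilon_T$ and computes

$$X_{\tau-1}=A_\tau(X_\tau)+s_\tau\epsilon_\tau\qquad(\tau=T,\dots,1).\tag{1}$$

Here the $s_\tau$ are constants, and $A_\tau(x)$ is a fixed linear combination of $x$ and a network output $\hat f(x,\tau)$. Each $A_\tau$ therefore has a finite Lipschitz constant $a_\tau$.

**Theorem 3** (Diffusion models). *Let $X_0$ be given by (1), and put $\mathcal L_\tau=\max(1,a_\tau+|s_\tau|)$. For all $u\in S^{p-1}$ and $t\ge0$,*

$$\Pr\big[|u^T\{X_0-E(X_0)\}|\ge t\big]\le2\exp\left(-\frac{t^2}{4\prod_{\tau=1}^T\mathcal L_\tau^2}\right).$$

This gives Theorem 5 of Tam & Dunson (2025), again without the factor $p$. As they do, we regard all of the noise as a single latent vector.

## 5. Discussion

The Maurey–Pisier proof joins two Gaussian vectors by a circular arc and differentiates the function along it. It then applies Jensen's inequality over the arc and integrates out the velocity. The covariance proof uses an interpolation formula, Gaussian integration by parts and a differential inequality. Both are brief for smooth functions. To reach all Lipschitz functions, and hence all the networks in the theorem, both need a further approximation argument or a theorem on almost everywhere differentiability. Our proof has none of these steps, and uses the Lipschitz condition only as an inequality between two function values.

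Maurey's 1991 proof also avoids differentiating the function, but it rests on the Prékopa–Leindler inequality. That inequality involves two unrelated functions under a third. Its usual proofs first match the two in dimension one, by a transport map or by rescaling their heights. They then apply the arithmetic–geometric mean inequality and tensorize. After our reduction there is only one function to bound, so nothing has to be matched, and level sets are compared at the same height in a single induction.

The method has limits. The constant $4$ in Theorem 1 is better than the $\pi^2/2$ of the rotation argument, but it is not the optimal constant $2$, which the covariance argument attains. We also do not treat the extensions in Tam & Dunson (2025) to general log-concave laws and to manifolds.

## Supplementary material

## A. Preliminaries on Volume

We write $|I|$ for the Lebesgue measure of $I\subset\mathbb R$, and $I-J=\{a-b:a\in I,\ b\in J\}$.

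**Lemma 1.** *Let $h,m:\mathbb R^d\to[0,\infty]$ be Borel functions such that*

$$\min\{h(x),h(y)\}\le m\{(x-y)/2\}\qquad\text{for all }x,y\in\mathbb R^d.$$

*Then $\int h\le\int m$.*

*Proof.* We use induction on $d$. For $d=0$ the space is a single point, and the hypothesis is the conclusion. Let $d\ge1$, fix $s>0$, and for $x\in\mathbb R^{d-1}$ put

$$H_x=\{a\in\mathbb R:h(x,a)>s\},\qquad M_x=\{a\in\mathbb R:m(x,a)>s\}.$$

Let $I\subset H_x$ and $J\subset H_y$ be nonempty and compact. The set $I-J$ contains $I-\max J$ and $\max I-J$, which lie on opposite sides of the point $\max I-\max J$. Hence $|I-J|\ge|I|+|J|$. By hypothesis $(I-J)/2\subset M_{(x-y)/2}$, so taking suprema over $I$ and $J$ gives

$$\min(|H_x|,|H_y|)\le|M_{(x-y)/2}|.$$

This also holds trivially if $H_x$ or $H_y$ is empty.

The induction hypothesis thus applies to the Borel functions $x\mapsto|H_x|$ and $x\mapsto|M_x|$. By Tonelli's theorem, it gives $\operatorname{vol}\{h>s\}\le\operatorname{vol}\{m>s\}$. Integrating over $s>0$ completes the proof. ∎

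## B. Proofs

### B.1. Proof of Proposition 1

Since $g$ is odd and $K$-Lipschitz,

$$g(x)+g(y)=g(x)-g(-y)\le K\|x+y\|\le K^2+\|x+y\|^2/4.$$

Subtracting the parallelogram law $\|x\|^2/2+\|y\|^2/2=\|x+y\|^2/4+\|x-y\|^2/4$ gives

$$\{g(x)-\|x\|^2/2\}+\{g(y)-\|y\|^2/2\}\le K^2-\|(x-y)/2\|^2.$$

The smaller term on the left is at most half of the right side. Lemma 1 therefore applies to $h(x)=e^{g(x)-\|x\|^2/2}$ and $m(x)=e^{K^2/2-\|x\|^2/2}$. Dividing its conclusion by $(2\pi)^{d/2}$ gives the claim. ∎

### B.2. Proof of Theorem 1

The function $F(x)=u^T\hat f(\mu+\Sigma^{1/2}x)$ is $\ell$-Lipschitz with $\ell^2=\mathcal L^2\|\Sigma\|$. Let $w$ and $v$ be independent $N_d(0,I)$ vectors. Then $x=(w+v)/\sqrt2$ and $y=(w-v)/\sqrt2$ are also independent $N_d(0,I)$ vectors. The variable $F(x)$ has the law of $u^T\hat f(z)$, and it is integrable because $F$ grows at most linearly.

For fixed $w$ and $\theta\in\mathbb R$, the quantity $\theta\{F(x)-F(y)\}$ is an odd function of $v$ with Lipschitz constant at most $\sqrt2|\theta|\ell$. Jensen's inequality in $y$, followed by Proposition 1 conditionally on $w$, gives

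$$E\,e^{\theta[F(x)-E\{F(x)\}]}\le E\,e^{\theta\{F(x)-F(y)\}}\le e^{\theta^2\ell^2}.\tag{2}$$

Markov's inequality with $\theta=\pm t/(2\ell^2)$ bounds each of the two tails by $\exp\{-t^2/(4\ell^2)\}$. ∎

### B.3. Proof of Theorem 2

Let $q=e^{-V}$ be the density of $z$. Fix $\theta\in\mathbb R$, and put $G=\theta u^T\hat f$ and $c=\theta^2\mathcal L^2/\gamma$. The Lipschitz condition and strong convexity give, for all $a,b\in\mathbb R^d$,

$$G(a)-G(b)\le c+\frac{\gamma}{4}\|a-b\|^2,\qquad V(a)+V(b)\ge2V\Big(\frac{a+b}2\Big)+\frac{\gamma}{4}\|a-b\|^2.$$

Consequently

$$e^{G(a)-G(b)}q(a)q(b)\le e^c\,q\{(a+b)/2\}^2.\tag{3}$$

For fixed $w\in\mathbb R^d$, define

$$h(v)=e^{G(w+v)-G(w-v)}q(w+v)q(w-v),\qquad m(v)=e^cq(w+v)q(w-v).$$

Multiplying (3) at $(a,b)=(w+x,w-y)$ by (3) at $(a,b)=(w+y,w-x)$ gives $h(x)h(y)\le m\{(x-y)/2\}^2$. Lemma 1 then yields $\int h\le\int m$.

Integrate over $w$ and change variables to $(w+v,w-v)$. The constant Jacobian cancels, leaving $E\{e^{G(z)-G(z')}\}\le e^c$ for an independent copy $z'$ of $z$. In particular, both $E\{e^{G(z)}\}$ and $E\{e^{-G(z)}\}$ are finite, so $G(z)$ is integrable. Thus (2) holds with $F=u^T\hat f$, $(x,y)=(z,z')$ and $\ell^2=\mathcal L^2/\gamma$. Markov's inequality finishes the proof as before. ∎

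## C. Reduction for Diffusion Models

### C.1. Proof of Theorem 3

The vector $z=(X_T,\epsilon_1,\dots,\epsilon_T)$ is standard Gaussian, and each of its blocks is a $1$-Lipschitz function of $z$. Suppose that $X_\tau$ is a $B$-Lipschitz function of $z$ with $B\ge1$. By (1), $X_{\tau-1}$ then has Lipschitz constant at most $a_\tau B+|s_\tau|\le\mathcal L_\tau B$, and $\mathcal L_\tau B\ge1$. By induction, $X_0$ is a $\prod_{\tau=1}^T\mathcal L_\tau$-Lipschitz function of $z$, so Theorem 1 applies with $\Sigma=I$. ∎
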